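# Polynomial-Time Bayesian SLAM in Randomly Colored Corridors under Limited Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic beliefs factorize exactly across beams when the variables that the beams share are backward deterministic. In simultaneous localization and mapping (SLAM) with noisy motion, the agent location violates this condition, and the usual remedy is to sample it. We show that in corridors a factorization exists without sampling the location. We consider lines, rings, and networks with a bounded number of corridors. The cells are colored independently at random, moves fail with a fixed probability, and the sensor is local, noisy, and informative. The actions may form any fixed sequence, or may be chosen with limited feedback. *At every noise level*, the belief after a typical history is within total variation distance $\varepsilon$ of a product of factors over beams of logarithmic size. Moreover, *the whole joint belief can be tracked to this accuracy in time polynomial in the map size, the horizon, and $1/\varepsilon$*, with an exponent that depends on the noise and the other fixed parameters. Rao-Blackwellized particle filters need exponentially many particles to approximate the joint belief, even on a line.

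## 1 Introduction

An agent that maps its surroundings with noisy moves and sensors does not know which cell each observation came from. This uncertainty couples all the cells, and the exact belief ranges over exponentially many maps. Bonet and Geffner [2016] show that beliefs can be kept exactly as products of small factors when the variables shared by the factors are *backward deterministic*. A noisy location is not, so their probabilistic beam tracking algorithm (PBT) samples its history. PBT is polynomial for a bounded number of particles, but there is no guarantee that this number yields an accurate belief. Whether accurate tracking is tractable at all is thus left open even for their running example, the 1-line SLAM problem of Murphy [1999].

In this work we show that it is tractable on the histories that the model generates. The results hold for networks with a bounded number of corridors, independent random colors, moves that either succeed or leave the agent in place, and any noisy local sensor that is not blind. They hold for every fixed action sequence, and for closed-loop policies that choose among polynomially many macro-actions of at least polylogarithmic length. For $n$ cells and $T$ steps, we prove the following.

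- The belief is, in expectation, within distance $\delta$ of a product of factors over beams of $O(\log(nT/\delta))$ variables (Theorem 1).
- With probability $1-\varepsilon$, the joint belief over map and location can be tracked within distance $\varepsilon$ at all times, in time polynomial in $n$, $T$, and $1/\varepsilon$ (Theorem 2).
- In 1-line SLAM, PBT needs $e^{\Omega(n)}$ particles to approximate the joint belief, however the particles are chosen (Theorem 3).

As an illustration, consider an agent on a ring whose moves fail half of the time, and whose sensor reports the right color with probability $0.51$. The agent may circle the ring many times, reverse at arbitrary points, or alternate left and right so that odometry says almost nothing. There are no marked landmarks, the map never mixes, and the data may be far too weak to identify the map. The Bayesian belief can nonetheless be computed to any inverse-polynomial accuracy in polynomial time.

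The reason is that a stretch of logarithmically many random colors acts as a landmark *once we condition on it*. Two plausible explanations of the same history that agree on the stretch must put the agent in the same cell at some moment of every passage through it. They can then be cut at these moments and recombined. The parts of the map that such stretches separate are therefore nearly independent.

We first review related work and present the model. We then build a test for recognizing places, and use it to derive the factorization. The tracking algorithm, the lower bound for particles, and a discussion come last.

## 2 Background and Related Work

A history $h$ is a sequence of actions and observations, and the belief $B^h(x)=\mathbb P(x\mid h)$ is the posterior over the current state. After action $a$ and observation $o$, the next belief is proportional to
$$q(o\mid x')\sum_x tr(x'\mid x,a)\,B^h(x),\tag{1}$$
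where $tr$ and $q$ are the transition and sensing probabilities.

Beam tracking [Bonet and Geffner, 2014; 2016] decomposes this update using the causal structure of the model. On 1-line SLAM it becomes a Rao-Blackwellized particle filter [Murphy, 1999; Doucet et al., 2000]. Particle methods are known to degenerate in the presence of static unknowns [Kantas et al., 2015]. The guarantee of Boyen and Koller [1998] assumes small projection errors and a process that mixes, which a static map does not.

Other work on SLAM addresses different questions. Paskin [2003] keeps Gaussian beliefs sparse by thinning a junction tree. The certifiable methods surveyed by Rosen et al. [2021] compute point estimates. Basye and Dean [1989] learn maps by choosing the exploration and using landmarks. We know of no earlier polynomial-time guarantee for the posterior of a discrete SLAM problem with constant motion and sensing noise, no identifiable landmarks, and unboundedly many revisits.

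Our proofs borrow several ideas. Recognizing a random environment from a walk through it is the subject of scenery reconstruction [Benjamini and Kesten, 1996; Matzinger and Rolles, 2003], and Holden et al. [2020] use correlation tests to align traces of a random string. These works aim to identify or distinguish environments, whereas we need the posterior for any amount of data and any action sequence. Exchanging the parts on which two samples disagree goes back to van den Berg [1993]. The algorithm of Section 6 combines existing tensor methods, which are credited there. Our main contribution is the factorization that makes them succeed.

## 3 Model, Policies, and Beams

**Model.** A *corridor network* is a connected graph with $n$ cells. At most $g$ cells are *junctions*, all other cells have two neighbors, and removing the junctions leaves at most $g$ paths, called *corridors*. The two ends of a line are junctions. In a ring, one cell is declared a junction.

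Each cell has a static color $M_i$. The colors are drawn independently from a fixed distribution with full support on a finite set $\mathcal C$. The other state variables are the location $L$ and a static record $L^0$ of the initial location, which is independent of the map.

Every action specifies a direction in each corridor. From a corridor cell, the agent moves one cell in that direction with probability $p\in(0,1)$, and otherwise stays. At a junction, the action specifies any distribution over the junction and its neighbors.

After each action, the agent gets an observation from a finite set. Its distribution depends on the colors within distance $\rho$ of the agent. At cells farther than $\rho$ from every junction, it is given by a single function $q(o\mid m_{x-\rho},\dots,m_{x+\rho})$, read in a fixed orientation of the corridor. We assume that $q$ is not constant in the colors. All sensing probabilities, and all nonzero transition probabilities, are at least some $c_0>0$.

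The parameters $g,p,\rho,q,c_0$ and the color distribution are fixed. The letters $C,c$ denote positive constants that depend only on them.

*Example:* In 1-line SLAM there are two colors and $\rho=0$. In the 1-line-3-SLAM variant of Bonet and Geffner [2016], the reliability of the sensor depends on the adjacent colors, and $\rho=1$. Both fit the model.

**Policies.** A policy chooses each action from the history so far. We write $h_t$ for the history after $t\le T$ steps. Probabilities refer to the random map, moves, and observations. For randomized policies we condition on the random seed.

**Definition 1 (Limited Feedback).** *A policy is $(D,\Theta)$-limited if, for each time $s$, the string of actions taken in the next $\Theta$ steps has at most $D$ possible values.*

Every fixed action sequence is $(1,\Theta)$-limited for all $\Theta$. A closed-loop policy that chooses freely among $D_0$ macro-actions, each lasting at least $\Theta$ steps, is $(TD_0^2,\Theta)$-limited.

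**Beams.** For an integer $\ell$, let $w=\ell+\rho+1$. The *core* consists of $L^0$, $L$, and the colors within distance $w$ of a junction. Order the variables with the core first, starting with $L^0,L$. Then list the remaining cells of each corridor from one end to the other.

The parents $pa(i)$ of a core variable are all the earlier variables. The parents of any other cell are the core and the $2w+1$ non-core cells just before it in its corridor, or all of these cells if there are fewer. A variable and its parents form a *beam*, which has $O(\ell)$ variables. The factored belief is
$$\widetilde B^h(x)=\prod_i B^h(x_i\mid x_{pa(i)}).$$

**Theorem 1 (Factorization).** *There is a constant $C$ with the following property. Let $0<\delta<1/2$ and $\lambda=\log(nTD/\delta)$, and let the policy be $(D,\lceil C\lambda^3\rceil)$-limited. Then for some $\ell\le C\lambda$ and every $t\le T$,*
$$\mathbb E\,\|B^{h_t}-\widetilde B^{h_t}\|_{TV}\le\delta .$$

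The proof takes the next two sections.

**Free Walks.** Inside a corridor, the agent follows the *free walk* $S_t=\sum_{i\le t}e_i\xi_i$. Here $e_i=\pm1$ is the direction of the $i$th action, and the success indicators $\xi_i$ are independent Bernoulli($p$) variables. For fixed directions and $|\theta|\le\pi$,
$$\big|\mathbb E e^{\mathrm i\theta(S_t-S_s)}\big|\le e^{-c|t-s|\theta^2},\qquad \max_x\mathbb P(S_t-S_s=x)\le\frac{C}{\sqrt{1+|t-s|}}.\tag{2}$$
The second bound follows from the first by Fourier inversion.

## 4 Recognizing Places

We first show that $\tau$ steps reveal much more than $\log\tau$ bits about the surrounding colors, whatever the actions are.

**Lemma 1 (Recognition).** *There is $\kappa>0$ such that, for all large $\tau$ and every string of $\tau$ directions, there is a test with the following properties. Its input is a coloring of $[-2\tau,2\tau]$ and a string of $\tau$ observations.*

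*(a) If the coloring is drawn from the prior, and the observations come from the free walk started at $0$, the test accepts with probability at least $0.99$.*

*(b) For every fixed observation string, the accepted colorings have prior probability at most $\exp(-\tau^\kappa)$.*

The difficulty is that the agent may diffuse, so that only a weak correlation remains between any one statistic of the observations and the map. We therefore construct $\tau^{\Omega(1)}$ nearly uncorrelated statistics.

*Proof.* Extend the random coloring to $\mathbb Z$. Put
$$j=\lfloor\eta\log_2\tau\rfloor,\qquad K=2^j,\qquad d=(2\rho+1)(j+1).$$
The letter $H$ denotes quantities of the form $C^d$, where $C$ does not depend on $\eta$ and may change between occurrences. Finitely many of them appear. We choose $\eta>0$ so small that all are at most $\tau^{1/100}$ for large $\tau$.

**Features.** Choose an observation $o^*$ whose probability depends on the colors, and let $\bar q$ be its mean probability. Define
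$$y_t=\mathbf 1[o_t=o^*]-\bar q,\qquad \phi(x)=q(o^*\mid M_{x-\rho},\dots,M_{x+\rho})-\bar q .$$
Let $\rho_-\le\rho_+$ be the leftmost and rightmost cells on which $\phi(0)$ depends.

The *word* at time $t$ is the shortest string of directions following $t$ that contains $d$ copies of one direction $e$. It has fewer than $d$ copies of $-e$, so there are at most $4^d$ words. Hence one word occurs at $\tau/H$ or more of the multiples of $2d$ in $[1,\tau-2d]$. Fix this word, and call these times its *occurrences*.

At an occurrence $t$, let $t_0=t$, and let $t_i$ be the time just after the $i$th copy of $e$. Let $I$ range over the $K$ sets of multiples of $2\rho+1$ in $[0,d]$ that contain both $0$ and $d$. Define vectors in $\mathbb R^K$ by
$$Y_I(t)=\prod_{i\in I}y_{t_i},\qquad \Psi_I(x)=\mathbb E[Y_I(t)\mid M,\,S_t=x].$$
The field $\Psi$ is stationary and does not depend on the occurrence. Its values on sets more than $4d$ apart are independent.

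**The features are nondegenerate.** We claim that
$$\Sigma:=\sum_x\operatorname{Cov}(\Psi(0),\Psi(x))\succeq H^{-1}\mathrm{Id}.\tag{3}$$

The function $\Psi_I(0)$ is an average, over paths, of the products $\prod_{i\in I}\phi(S_{t_i})$. The sampled positions have diameter $d$ for exactly one path, on which every $e$ succeeds and every $-e$ fails. This path has probability at least $1/H$ and contributes $\prod_{i\in I}\phi(ei)$. All other paths give smaller diameters.

We use the Hoeffding decomposition, which writes a function of independent colors as an orthogonal sum of components indexed by sets of cells. Let $G_I$ be the sum of the components of $\Psi_I(0)$ whose sets have diameter $d+\rho_+-\rho_-$. Only the special path contributes to it. To obtain $G_I$ from that contribution, subtract from the leftmost factor its average over its leftmost relevant cell, and do the same on the right.

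The factors of $G_I$ are independent, have mean zero, and have norms bounded below by a constant. The $G_I$ are thus orthogonal, with norms at least $1/H$. Distinct translates are orthogonal too, as their extreme cells differ. For any vector $v$, it follows that
$$\operatorname{Var}\sum_{x=1}^m\langle v,\Psi(x)\rangle\ge m\|v\|^2/H.$$
Dividing by $m$ and letting $m\to\infty$ gives (3).

Now subtract $\mathbb E\Psi(0)$ from $Y$ and $\Psi$, and multiply both by $\Sigma^{-1/2}$, keeping their names. They have norm at most $H$, and $\Psi$ has mean zero. The sum of $\Psi$ over $m$ consecutive cells has covariance $m\,\mathrm{Id}+O(H)$.

The function $\Gamma(x)=\mathbb E\langle\Psi(0),\Psi(x)\rangle$ is even, vanishes for $|x|>4d$, and sums to $K$. Its Fourier transform is therefore at most $K+H\theta^2$ in absolute value. By (2),
$$|\mathbb E\,\Gamma(S_t-S_s)|\le CK(1+|t-s|)^{-1/2}+H(1+|t-s|)^{-3/2}.\tag{4}$$

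**Times and bands.** Choose an interval $U\subseteq[1,\tau]$ that maximizes the number of occurrences in $U$ divided by $|U|^{3/4}$. Let $u=|U|$, and let $N_0$ be this number of occurrences. Since $u\ge N_0\ge u^{3/4}\tau^{1/4}/H$, both $u$ and $N_0$ are at least $\tau/H$. A subinterval of length $v$ contains at most $N_0(v/u)^{3/4}$ occurrences. Summing over dyadic $v$, we get
$$\sum_{s,t}(1+|t-s|)^{-1/2}\le CN_0^2/\sqrt u,\tag{5}$$
where $s,t$ range over the occurrences in $U$.

The test tries each of the at most $2\tau+1$ possible locations at the start of $U$, and accepts if some trial does. To describe a trial, take the proposed location as the origin. Let $f(t)$ be the expected displacement since the start of $U$.

Cut the line into *bands* of width $W=3\lceil2\sqrt u\log\tau\rceil$. For one of three offsets, at least $N_0/3$ of the occurrences $t\in U$ have $\lfloor f(t)\rfloor$ in the middle third of a band $b(t)$. Keep these occurrences, and let $N$ be their number. For each band $b$ that is used, put
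$$X_b=\sum_{t:\,b(t)=b}Y(t),\qquad Z_b=\sum_{x\in b}\Psi(x).$$
Let $X$ and $Z$ be the concatenations of these vectors. Then $X$ depends only on the observations, $Z$ depends only on the input coloring, and $\operatorname{Cov}(Z)\preceq2W\,\mathrm{Id}$. The trial accepts if
$$\langle X,Z\rangle>K^{1/4}\sqrt W\,\|X\|.\tag{6}$$

**Proof of (b).** Fix $X\ne0$ and put $v=X/\|X\|$. Cut the bands into pieces of length between $\tau^{1/10}$ and $2\tau^{1/10}$. The contributions of alternate pieces to $\langle v,Z\rangle$ are independent and centered. Each is at most $\tau^{1/10}H$ in absolute value, and their variances sum to at most $2W$.

Since $\tau^{1/10}HK^{1/4}=o(\sqrt W)$, Bernstein's inequality bounds the probability of (6) by $2\exp(-\sqrt K/24)$. A union bound over the trials gives (b) with $\kappa=\eta/3$.

**Proof of (a).** Consider the trial with the correct origin. Write $X=X^0+\Delta$, where $X^0$ is defined like $X$ with $\Psi(S_t)$ in place of $Y(t)$. Distinct occurrences use disjoint observations. Given the map and the origin, the vectors $Y(t)-\Psi(S_t)$ are thus martingale differences, and
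$$\mathbb E\|\Delta\|^2\le HN,\qquad \mathbb E\langle\Delta,Z\rangle^2\le HNW\le N^2 .\tag{7}$$
By (4) and (5), $\mathbb E\|X^0\|^2\le CKN^2/\sqrt u+HN$. The first term dominates, so
$$W\,\mathbb E\|X^0\|^2+W\,\mathbb E\|X\|^2\le CKN^2\log\tau.\tag{8}$$

By Hoeffding's inequality, with probability $1-o(1)$ each kept $S_t$ lies at least $4d$ cells inside its band $b(t)$. Condition on such a path. Then $\langle X^0,Z\rangle$ has mean $KN$, and its variance is
$$\sum_{i,i'}\Big(\mathbb E[X^0_iX^0_{i'}]\,\mathbb E[Z_iZ_{i'}]+\mathbb E[X^0_iZ_{i'}]\,\mathbb E[X^0_{i'}Z_i]+\operatorname{cum}(X^0_i,Z_i,X^0_{i'},Z_{i'})\Big),$$
where $\operatorname{cum}$ is the joint cumulant. Each of the first two sums is at most $2W\,\mathbb E\|X^0\|^2$, because $\operatorname{Cov}(Z)\preceq2W\,\mathrm{Id}$.

A joint cumulant of four values of $\Psi$ vanishes unless their positions are within $12d$ of each other. The third sum is therefore at most $H$ times the number of kept pairs with $|S_s-S_t|\le12d$. By (2) and (5), this bound has mean at most $HN^2/\sqrt u\le N^2$ over the paths.

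By (7), (8), and Chebyshev's inequality, $\langle X,Z\rangle\ge KN/2$ except with probability $o(1)+O(K^{-1}\log\tau)$. By (8) and Markov's inequality, the right side of (6) is below $KN/2$ except with probability $O(K^{-1/2}\log\tau)$. Both probabilities tend to zero. ∎

## 5 Factorization without Backward Determinism

Fix a time $t\le T$ and a set $V$ of cells. Generate an execution. Then, given $(h_t,L^0,L^t,M_V)$, draw two independent samples $(m,\gamma)$ and $(m',\gamma')$ of the map and the path. We call them *replicas*. Each replica, together with $h_t$, is distributed like a real execution.

A *stretch* $J$ consists of $\ell+1$ consecutive cells of a corridor, numbered $0,\dots,\ell$ in either direction. A path *crosses* $J$ during $[s,s']$ if it is at $0$ at time $s$, at $\ell$ at time $s'$, and strictly between these cells at the intermediate times. Crossings of subintervals of $J$ are defined likewise.

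### 5.1 Replicas Meet

**Lemma 2 (Meeting).** *Let $\ell$ be a large enough power of two, let $J\subseteq V$ be a stretch, and let the policy be $(D,\ell^3)$-limited. The probability that $\gamma$ crosses $J$ during some interval $[s,s']$, with $\gamma_u\ne\gamma'_u$ for all $s<u<s'$, is at most $CnTD\,e^{-c\ell}$.*

*Proof.* Let $\tau$ be a large constant power of two. Put $\sigma=\tau^2$ and $k=\ell/\sigma$, and assume $\ell\ge\sigma^2$. Within this proof, $C$ and $c$ do not depend on $\tau$. A probability is *negligible* if it is at most $C_\tau e^{-c_\tau\ell}$ for positive constants that may depend on $\tau$.

**Checkpoints and schedules.** A crossing of an interval contains a crossing of its first half, which ends at the first visit to the midpoint. It also contains a crossing of the second half, which starts at the last visit to the midpoint. By iterating, a crossing of $J$ determines a *level-$r$ family* of $\ell/r$ time intervals, for each $r=\ell,\ell/2,\dots,\sigma^2$. Each is a crossing of an interval of length $r$.

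The *checkpoints* are the $k$ cells $\sigma/2,3\sigma/2,\dots,\ell-\sigma/2$. For a checkpoint $z$, let $t_z$ be its first visit during the corresponding level-$\sigma^2$ crossing. The tuple $(t_z)$ is the *schedule*. Its entries increase by at least $\sigma$.

A checkpoint is *confirmed* if the test of Lemma 1 accepts the colors of $N_z=[z-2\tau,z+2\tau]$ and the $\tau$ observations after $t_z$. We use the test for the directions that the corresponding actions have in this corridor. The replicas share the history and the colors in $J$, so they agree on which checkpoints are confirmed for a given schedule.

The first four steps concern a *run* of $\ell^3$ fixed actions from a fixed cell on a random map. The crossing in question, if there is one, starts at the beginning of the run.

**Step 1: few schedules are likely.** By (2), there is an integer constant $\alpha$ such that, in $\alpha r^2$ steps, the free walk has a displacement of absolute value at most $r$ with probability at most $1/2$. In particular, the probability of staying in $J$ for the whole run is negligible.

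Call level $r$ *fast* if its intervals have total duration at most $\ell r^2$. A crossing completed within the run is fast at level $\ell$. Let $\mathcal L_r$ be the set of level-$r$ families that are possible when all higher levels are fast. Thus $|\mathcal L_\ell|\le\ell^3$.

A fast level-$2r$ family has mean duration at most $(2r)^3$, and its children are specified by two times in each interval. By the inequality of arithmetic and geometric means, it has at most $(2r)^{3\ell/r}$ refinements. Multiplying over the levels,
$$|\mathcal L_r|\le\ell^3\exp\big(C(\ell/r)\log r\big).$$

A fixed level-$r$ family that is not fast contains at least $\ell/\alpha-\ell/r$ disjoint blocks of $\alpha r^2$ steps. For the family to occur, each block must have displacement at most $r$. This has probability at most $2^{-\ell/\alpha+\ell/r}$. For $r\ge\sigma^2$ and large $\tau$, the bound remains negligible when multiplied by $|\mathcal L_r|$.

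Considering the highest level that is not fast, we conclude that all levels are fast except with negligible probability. A fast level-$\sigma^2$ family allows at most $\sigma^{6k}$ schedules, by the same inequality of means. The schedule then belongs to a fixed set $\mathcal P$ with
$$|\mathcal P|\le\ell^3\tau^{Ck}.\tag{9}$$

**Step 2: at least $k/2$ checkpoints are confirmed.** Fix a family in $\mathcal L_{\sigma^2}$ and a set of $k/2$ checkpoints. For each of these checkpoints in order, let $t^*_z$ be the first visit to $z$ that is no earlier than the start of its interval in the family, and at least $\sigma$ steps after the previous such time. These are stopping times. They equal $t_z$ if the family is the actual one.

Given the path, the tests at these times use disjoint cells and disjoint sensor noise, so they are independent. Let $\beta_z$ be the conditional probability that the test at $t^*_z$ is completed within the run and rejects. It is determined by $t_z^*$ and the next $\tau$ moves. By Lemma 1(a), its mean given the path up to $t^*_z$ is at most $0.01$. Successive conditioning gives $\mathbb E\prod_z\beta_z\le10^{-k}$.

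The union bound over the families and sets is
$$\ell^3\exp\big(C(k/\sigma)\log\sigma\big)\,2^k\,10^{-k},$$
which is negligible for large $\tau$.

**Step 3: few checkpoints are confirmed from afar.** Here the run may start anywhere and need not cross $J$. We claim that, except with negligible probability, no schedule in $\mathcal P$ has $k/4$ confirmed checkpoints $z$ for which the agent is farther than $4\tau$ from $z$ at time $t_z$.

Fix the schedule and a set of $k/4$ checkpoints, and condition on a path that is far from each of them at its scheduled time. The observations after $t_z$ depend only on colors within distance $2\tau$ of the agent's location at $t_z$. These cells avoid $N_z$ and meet at most one other set $N_{z'}$. In the latter case, draw an arrow from $z$ to $z'$.

A loopless graph with outdegree at most one is 3-colorable. Hence some $k/12$ or more of the chosen checkpoints have no arrows among them. Condition on the sensor noise and on all colors outside their sets $N_z$. Their observation strings are now fixed, while their colorings are still independent samples of the prior. By Lemma 1(b), all are confirmed with probability at most $\exp(-\tau^\kappa k/12)$. For large $\tau$, this remains negligible when multiplied by $2^k|\mathcal P|$.

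**Step 4: the path has slack.** Each step of the free walk has two possible displacements, which differ by one. Call $z$ *flexible* if the $\sigma/4$ steps before $t_z$ include at least $4\tau$ steps with the larger displacement and $4\tau$ with the smaller, and the same holds for the $\sigma/4$ steps after $t_z$.

For a fixed schedule, the checkpoints fail to be flexible independently, each with probability at most $e^{-c\sigma}$. By (9), except with negligible probability, every schedule in $\mathcal P$ has fewer than $k/8$ inflexible checkpoints.

**Step 5: the replicas meet.** Drive all runs with the same map and the same independent noise variables, one for each move and observation. The part of a real execution that starts at time $s$ then follows, for up to $\ell^3$ steps, one of at most $nD$ runs. Action strings that reach the horizon are padded arbitrarily. The conclusions of Steps 1–4 thus hold from every starting time, except with probability $nTD$ times a negligible quantity. This applies to both replicas.

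Consider a crossing by $\gamma$ during $[s,s']$. Apply Steps 1, 2, and 4 to $\gamma$, and Step 3 to $\gamma'$. At least $k/8$ checkpoints are flexible and have $\gamma'_{t_z}$ within distance $4\tau$ of $z=\gamma_{t_z}$.

Call a time $u$ *open* if the block $[u-\sigma/4,u+\sigma/4]$ lies in $[0,t]$ and admits two paths of positive probability that coincide at time $u$ and have the same endpoints as $\gamma$ and $\gamma'$, respectively. Each of the $k/8$ times just found is open. Indeed, changing at most $4\tau$ steps of $\gamma$ before $t_z$ brings it to $\gamma'_{t_z}$, and changing as many steps afterwards restores its endpoint. The changed path stays inside $J$.

Fix a residue class modulo $\sigma/2$, and consider the blocks centered at the times in this class. Condition on the history, on both maps, and on both paths at times $0,t$ and at the block endpoints. This determines which centers are open, and makes all the path pieces independent. Every feasible piece has conditional probability at least $c_0^{\sigma}$. The replicas therefore meet at each open center independently, with probability at least $c_0^{2\sigma}$.

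If they do not meet during the crossing, then in some residue class they miss each other at the first $\lceil k/(4\sigma)\rceil$ open centers after $s$. The union bound over $s$ and the classes is $T\sigma(1-c_0^{2\sigma})^{k/(4\sigma)}$. Since $\tau$ is a constant, the lemma follows. ∎

### 5.2 From Meetings to Factors

*Mark* all the junctions and at most one other cell. Let $V$ be the set of cells within distance $w=\ell+\rho+1$ of a mark. Removing the marks leaves at most $g+1$ paths, called *segments*. Divide the segments into two groups, and let $A_1,A_2$ be the cells outside $V$ in each group.

**Lemma 3 (Separation).** *Let $\ell$ and the policy be as in Lemma 2. Given $(h_t,L^0,L^t,M_V)$, the joint distribution of $M_{A_1}$ and $M_{A_2}$ is within expected total variation distance $CnTD\,e^{-c\ell}$ of the product of its two marginals.*

*Proof.* A location is *deep* if it is farther than $\ell+1$ from every mark. A cell in $A_i$ can be sensed only from a deep location in group $i$.

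The replica paths agree at times $0$ and $t$. A *split* is a time interval on whose endpoints they agree and in whose nonempty interior they differ. A split is *bad* if the two paths together visit deep locations of both groups during it.

The initial cell of a bad split lies outside at least one of the two segments concerned. One of the paths must then enter that segment and cross the stretch formed by its first $\ell+1$ cells, without meeting the other path. There are at most $2(g+1)$ such stretches, and they lie in $V$. By Lemma 2 and the symmetry of the replicas, a bad split has probability at most $CnTD\,e^{-c\ell}$.

When there is no bad split, exchange the colors of $A_2$ between the replicas. Exchange also their paths on every split that visits a deep location of group 2. This leaves the splits and the locations visited in them unchanged, so it is an involution.

The involution preserves probability. The weight of a pair of replicas is a product of prior, transition, and sensing factors, and the factors of the first two kinds are permuted. The sensing factors fall into two cases:

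- In an exchanged split, or at a common deep location of group 2, no cell of $A_1$ is sensed. The factors of the two replicas are exchanged.
- At all other times, no cell of $A_2$ is sensed. The factors are unchanged.

Thus $(m_{A_1},m_{A_2})$ and $(m_{A_1},m'_{A_2})$ have the same conditional distribution on the event that no split is bad. The first pair has the joint distribution, and the second has the product distribution. ∎

*Proof of Theorem 1.* Write $B=B^{h_t}$, and consider a non-core cell $i$.

If $i$ has fewer than $2w+1$ non-core predecessors in its corridor, mark only the junctions, and let its corridor be group 2. Otherwise, mark also the middle one of its $2w+1$ nearest predecessors, and let the segment containing $i$ be group 2. In both cases, Lemma 3 gives a distribution $B'$ under which $x_i$ is independent of the other earlier variables given its parents. Its distance $\zeta$ from $B$ satisfies $\mathbb E\zeta\le CnTDe^{-c\ell}$.

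The marginal $B(x_{\le i})$ is then within $2\zeta$ of $B(x_{<i})B'(x_i\mid x_{pa(i)})$. Marginalizing this comparison to the beam of $i$ shows that replacing $B'(x_i\mid x_{pa(i)})$ by $B(x_i\mid x_{pa(i)})$ costs at most $2\zeta$ more. Hence
$$\big\|B(x_{\le i})-B(x_{<i})B(x_i\mid x_{pa(i)})\big\|_{TV}\le4\zeta .$$

Core variables incur no error. Replacing the conditionals of $B$ one at a time gives $\mathbb E\|B-\widetilde B\|_{TV}\le Cn^2TDe^{-c\ell}$. This is at most $\delta$ for a power of two $\ell=O(\lambda)$. ∎

## 6 Tracking in Polynomial Time

Theorem 1 shows that good factors exist, but they are marginals of the belief that we want to compute. Projecting an approximate belief onto the beams at every step might amplify earlier errors. We avoid this by tracking in a somewhat larger representation. Running times count real arithmetic operations, with square roots, biased coins, and polynomial-cost symmetric eigendecompositions allowed.

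**Theorem 2 (Tracking).** *There are a constant $C$ and a randomized online algorithm with the following property. Let $0<\varepsilon<1/2$, and let the policy be $(D,\lceil C\log^3(nTD/\varepsilon)\rceil)$-limited. In time $(nTD/\varepsilon)^C$, the algorithm computes distributions $\widehat B_t$ such that, with probability at least $1-\varepsilon$ over the execution and its coins,*
$$\|\widehat B_t-B^{h_t}\|_{TV}\le\varepsilon\quad\text{for all }t\le T.$$
*Within the same time bound, one can sample from $\widehat B_t$ and compute the probability that it gives to any partial assignment.*

We store the square root of the belief as a tensor train [Oseledets, 2011], following Cui and Dolgov [2022] and Zhao and Cui [2024]. We truncate it to a rank much larger than necessary, as Bakshi et al. [2024] do when learning matrix product states.

**Trains.** Let $\nu=n+2$ be the number of variables. A *train of rank $R$* has, for each $i\le\nu$, an orthonormal list of at most $R$ functions of $x_{\le i}$. Each is a linear combination of the *candidates* $f(x_{<i})\mathbf 1[x_i=v]$, where $f$ is in the previous list. The initial list is the constant $1$, and the last list is a single function $\chi$.

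The train represents the distribution $\chi^2$. Dynamic programming along the order computes the probabilities of partial assignments in polynomial time. It thus allows sampling from $\chi^2$, or from the square of any candidate. The same holds for the distribution obtained from $\chi^2$ by one update (1): we enumerate the old and new locations and the boundedly many colors sensed.

**Compression.** Let $\psi$ be the square root of this updated distribution, and assume $R\ge\max(n,|\mathcal C|)$. We construct a new train from left to right. At position $i$, view $\psi(x,y)$ as a matrix whose rows assign the first $i$ variables. For the at most $R^2$ candidates, define
$$G(f,f')=\sum_{x,x',y}f(x)\,\psi(x,y)\,\psi(x',y)\,f'(x').$$
If $(x,y)\sim\psi^2$ and $x'\sim f'^2$ independently, then
$$\frac{f(x)\,\psi(x',y)}{\psi(x,y)\,f'(x')}$$
has mean $G(f,f')$ and second moment at most $1$. Estimate each entry from $R^7$ samples, and symmetrize the result. Keep its top $R$ eigenvectors, or all of them if there are fewer. At the last position, keep only the top one.

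**Lemma 4 (Compression).** *Let $\varphi$ be a unit vector that, across every prefix of the order, is within squared Euclidean distance $\zeta$ of a matrix of rank at most $r$. The output $\chi$ satisfies*
$$\mathbb E\langle\chi,\varphi\rangle^2\ge\langle\psi,\varphi\rangle^2-\nu\zeta-5\nu\sqrt{r/R}.$$

*Proof.* By Markov's inequality for the squared Frobenius norm, all the estimates have operator error at most $1/R$, except with probability $\nu/R$. Assume that they do. Each $G$ is positive semidefinite with trace at most $1$, and the last has rank at most one. Hence $z^\top Gz\le3/R$ for every unit vector $z$ in a discarded subspace.

Let $\Pi_i$ project the first $i$ variables onto the span of list $i$, and put $\Delta_i=(\Pi_{i-1}-\Pi_i)\psi$. The projections are nested, so $\psi=a\chi+\sum_i\Delta_i$ is an orthogonal decomposition for some scalar $a$. Across prefix $i$, the matrix $\Delta_i$ has operator norm at most $\sqrt{3/R}$. The best rank-$r$ approximation of $\varphi$ has nuclear norm at most $\sqrt r$. Therefore
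$$|\langle\Delta_i,\varphi\rangle|\le\sqrt{3r/R}+\|\Delta_i\|\sqrt\zeta .$$
Since $a^2+\sum_i\|\Delta_i\|^2=1$, the Cauchy–Schwarz inequality yields
$$|\langle\psi,\varphi\rangle|\le\sqrt{\langle\chi,\varphi\rangle^2+\nu\zeta}+\nu\sqrt{3r/R}.$$
Thus $\langle\chi,\varphi\rangle^2\ge\langle\psi,\varphi\rangle^2-\nu\zeta-2\nu\sqrt{3r/R}$. Subtracting the failure probability gives the claim. ∎

*Proof of Theorem 2.* Apply Theorem 1 with $\delta=\varepsilon^3/(7T^2\nu)$. In $\widetilde B^h$, the factors after a prefix depend on that prefix only through the core and its last $2w+1$ cells. Across every prefix, $\sqrt{\widetilde B^h}$ therefore has rank at most
$$r=n^2|\mathcal C|^{O(\ell)}=(nTD/\varepsilon)^{O(1)}.$$
Moreover, $\|\sqrt{B^h}-\sqrt{\widetilde B^h}\|_2^2\le2\|B^h-\widetilde B^h\|_{TV}$.

The algorithm starts from the square root of the prior, which is a train of rank at most $n$. It alternates updates and compressions with $R=\lceil r/\delta^2\rceil$.

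Measure accuracy by the fidelity $F(B,B')=\langle\sqrt B,\sqrt{B'}\rangle^2$. An exact update does not decrease the expected fidelity to the true belief (see Rouchon [2011]). Indeed, let $P(o)$ and $\widehat P(o)$ be the observation probabilities under $B$ and $\widehat B$, and let $F_o$ be the fidelity after observing $o$. Two applications of Cauchy–Schwarz give
$$\sqrt{F(B,\widehat B)}\le\sum_o\sqrt{P(o)\widehat P(o)F_o}\le\Big(\sum_oP(o)F_o\Big)^{1/2}.$$

By Lemma 4 with $\varphi=\sqrt{B^{h_t}}$, each compression loses at most $7\nu\delta$ in expectation. Hence $\mathbb E[1-F(B^{h_t},\widehat B_t)]\le\varepsilon^3/T$ for every $t\le T$. The squared total variation distance is at most $1-F$. Markov's inequality and a union bound over $t$ complete the proof. ∎

It follows that, in this setting, a map that can be recovered at all can be recovered efficiently. Suppose that some estimator, of any running time, finds the map with probability $1-\beta$. A posterior sample is then correct with probability
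$$\mathbb E\sum_m\mathbb P(m\mid h)^2\ge\big(\mathbb E\max_m\mathbb P(m\mid h)\big)^2\ge1-2\beta.$$
A sample from the tracked belief loses at most $2\varepsilon$ more.

## 7 Limits of Particles

In 1-line SLAM, the colors are independent given a sampled path. The belief that PBT holds about the map is thus a mixture of product distributions, one for each particle. Small mixtures of this kind are inaccurate after a single sweep.

**Theorem 3 (Particles).** *Consider 1-line SLAM with uniform colors $\pm1$, any $p\in(0,1)$, and any sensor error probability in $(0,1/2)$. The agent starts at the left end and attempts $T=n-1$ moves to the right. There is $c>0$ such that, for large $n$, every mixture $Q^h$ of at most $e^{cn}$ product distributions, chosen in any way from the history, satisfies*
$$\mathbb E\|Q^h-\mathbb P(M\in\cdot\mid h)\|_{TV}\ge0.9 .$$

*Proof.* We show that the history confines the map to an exponentially small set, and that no product distribution fits the true map much better than the prior.

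**The history is informative.** Fix a large $\tau$, let $k=\lfloor pn/(20\tau)\rfloor$, and put $z_i=5\tau i$ for $1\le i\le k$. Let $\mathcal S(h)$ contain the maps for which there are times $t_1<\dots<t_k\le T-\tau$ such that at least half of the tests of Lemma 1 at $(z_i,t_i)$ accept.

With probability $1-o(1)$, all the $z_i$ are reached by time $T-\tau$. The tests at their hitting times are independent, so $M\in\mathcal S(h)$ with probability $1-o(1)$. By Lemma 1(b), the fraction of all maps that lie in $\mathcal S(h)$ is at most
$$\binom nk2^ke^{-\tau^\kappa k/2}\le e^{-\omega n}$$
for a constant $\omega>0$.

**Products miss the alignment.** A product distribution with mean vector $\mu$ gives $m$ probability at most $2^{-n}e^{\langle\mu,m\rangle}$. We show that, with probability at least $0.95$, every component has $\langle\mu,M\rangle\le\omega n/2$.

Fix large integers $a$ and $b$. A positive multiple $t<T$ of $a$ is *free* if $\xi_{t-1}=\xi_{t+1}=1$. Condition on the history, on all the non-free $\xi_t$, and on the color under the agent at every time other than $t-1,t$ for free $t$. The free $\xi_t$ are then independent, since each only decides whether $o_{t-1}$ and $o_t$ come from one cell or two. Their probabilities are bounded away from $0$ and $1$, uniformly in $a$ and $b$.

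For each complete block of $a$ steps, let $w_j$ be the string of colors of the cells entered in steps $ja+1,\dots,ja+a-2$. The conditioning fixes this string, which starts just after the random cell $\gamma_{ja}$. Group the indices $j$ into epochs of $b$ consecutive values. Let $f_j$ count the free times $j'a$ with $j'\le j$ in the epoch of $j$.

Given also the earlier epochs, $\gamma_{ja}$ is a constant plus a sum of $f_j$ independent Bernoulli variables. Its distribution is unimodal with largest atom at most $C/\sqrt{1+f_j}$. A shift by at most $a$ thus changes it by at most $Ca/\sqrt{1+f_j}$ in total variation. The contribution of $w_j$ to $\langle\mu,M\rangle$ consequently has conditional mean at most
$$\beta_j=\Big|\sum_iw_j(i)\Big|+\frac{Ca^2}{\sqrt{1+f_j}} .$$

These bounds are fixed by the initial conditioning and do not depend on $\mu$. The colors are independent and each $f_j$ is binomial, so
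$$\mathbb E\sum_j\beta_j\le n\big(a^{-1/2}+Cab^{-1/2}\big)+O_{a,b}(1).$$
Choose $a$, and then $b$, so that $\sum_j\beta_j\le\omega n/8$ with probability at least $0.99$. Choose them also so that the at most $2n/a+a+1$ other visited cells contribute at most $\omega n/8$.

Each epoch contributes at most $ab$ in absolute value. By Azuma's inequality, the total contribution of the strings exceeds $\sum_j\beta_j+\omega n/8$ with probability $e^{-\Omega(n)}$. The unvisited colors are uniform given everything else, so they contribute more than $\omega n/8$ with probability $e^{-\Omega(n)}$. For small $c$, a union bound over the components proves the claim.

With probability $0.95-o(1)$, the true map therefore lies in
$$\{m\in\mathcal S(h):Q^h(m)\le2^{-n}e^{\omega n/2}\}.$$
The mixture gives this set probability at most $e^{-\omega n/2}$. ∎

## 8 Discussion

We have shown that beliefs in randomly colored corridors factorize approximately and can be tracked in polynomial time, at every noise level, under fixed action sequences or limited feedback. The factorization has a different source from that of beam tracking. Backward determinism recovers the past of a shared variable from its present. Here the past of the location stays uncertain, but it is synchronized at every passage through a logarithmic stretch of the map. Conditioning on such stretches leads to a polynomial representation of the joint belief, while conditioning on sampled paths can require an exponential one.

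The results have limits. The guarantees concern histories generated by the model, and not all possible histories. The exponent that our proof gives is far too large for practice, although the algorithm itself uses only the rank $R$ and never runs the recognition test. The lower bound concerns the joint belief, and leaves open how well few particles can estimate single-cell marginals.

Two extensions remain open. The first is unrestricted feedback: a policy that reacts at every step can correlate its actions with the map, and Lemma 1 no longer applies. The second is corridors several cells wide, as in Minemapping on a strip, where the lane of the agent is a further hidden variable on which the replicas must agree.

## References

- A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, and E. Tang. Learning the closest product state. arXiv:2411.04283, 2024.
- K. Basye and T. Dean. Map learning with indistinguishable locations. In *Proc. UAI*, 1989.
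- I. Benjamini and H. Kesten. Distinguishing sceneries by observing the scenery along a random walk path. *J. Anal. Math.*, 69, 1996.
- B. Bonet and H. Geffner. Belief tracking for planning with sensing: Width, complexity and approximations. *JAIR*, 50, 2014.
- B. Bonet and H. Geffner. Factored probabilistic belief tracking. In *Proc. IJCAI*, 2016. arXiv:1909.13779.
- X. Boyen and D. Koller. Tractable inference for complex stochastic processes. In *Proc. UAI*, 1998.
- T. Cui and S. Dolgov. Deep composition of tensor-trains using squared inverse Rosenblatt transports. *Found. Comput. Math.*, 22, 2022.
- A. Doucet, N. de Freitas, K. Murphy, and S. Russell. Rao-Blackwellised particle filtering for dynamic Bayesian networks. In *Proc. UAI*, 2000.
- N. Holden, R. Pemantle, Y. Peres, and A. Zhai. Subpolynomial trace reconstruction for random strings and arbitrary deletion probability. *Math. Stat. Learn.*, 2, 2020.
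- N. Kantas, A. Doucet, S. Singh, J. Maciejowski, and N. Chopin. On particle methods for parameter estimation in state-space models. *Statist. Sci.*, 30, 2015.
- H. Matzinger and S. Rolles. Reconstructing a random scenery observed with random errors along a random walk path. *Probab. Theory Related Fields*, 125, 2003.
- K. Murphy. Bayesian map learning in dynamic environments. In *Proc. NIPS*, 1999.
- I. Oseledets. Tensor-train decomposition. *SIAM J. Sci. Comput.*, 33, 2011.
- M. Paskin. Thin junction tree filters for simultaneous localization and mapping. In *Proc. IJCAI*, 2003.
- D. Rosen, K. Doherty, A. Terán Espinoza, and J. Leonard. Advances in inference and representation for simultaneous localization and mapping. arXiv:2103.05041, 2021.
- P. Rouchon. Fidelity is a sub-martingale for discrete-time quantum filters. *IEEE Trans. Automat. Control*, 56, 2011.
- J. van den Berg. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Comm. Math. Phys.*, 152, 1993.
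- Y. Zhao and T. Cui. Tensor-train methods for sequential state and parameter learning in state-space models. *JMLR*, 25, 2024.
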